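# A Short Proof of Posterior Consistency for Poisson Processes with Lévy Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim (2002) proved that, for i.i.d. Poisson processes with a continuous cumulative intensity, a Lévy process prior satisfying two regularity conditions has a consistent posterior. We give a short proof under the same assumptions. The key observation is that a draw from the posterior, when the data are also treated as random, is itself a Lévy process with an explicit nonrandom Lévy measure. One dominated convergence argument and Doob's inequality then give almost sure consistency in the uniform metric on bounded intervals. They also show that the expected posterior mass outside a fixed ball around the truth decays exponentially.

## 1. Introduction

Poisson processes are a standard model for recurrent events in reliability and survival analysis, and their unknown parameter is the cumulative intensity. Lo (1982) studied gamma process priors for this parameter, and Hjort (1990) introduced beta process priors for cumulative hazards. Kim (1999) computed the posterior for general Lévy process priors in counting process models.

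Nonparametric posteriors need not be consistent (Diaconis and Freedman 1986). Kim and Lee (2001) gave sufficient conditions on a Lévy process prior for consistency with right censored data, and Kim (2002) proved that the same conditions suffice for Poisson processes. For censored data, the theory is developed further in Kim and Lee (2004), Ghosal and van der Vaart (2017, Chapter 13) and Bladt and González Cázares (2025). The method in this literature is to fix the data and analyze the posterior mean and variance. In Kim (2002) this takes four lemmas on moment integrals, separate calculations for the mean and the variance, a uniform law of large numbers for the data, and a passage from pointwise to uniform convergence.

We prove the theorem of Kim (2002) without fixing the data. The posterior attaches an independent jump to each observed event, and under a continuous true cumulative intensity the observed events form a Poisson process. An independently marked Poisson process is again Poisson. So the sampling randomness and the posterior randomness combine into a single Lévy process, which one maximal inequality compares directly with the truth. No posterior mean or variance is computed, no law of large numbers is used, and uniformity in time needs no separate argument. The only estimate is one application of dominated convergence. Besides textbook probability, we cite only the formula for the posterior, which is also the starting point of Kim (2002).

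Section 2 describes the model and the standard facts that we use. Section 3 states the theorem, and Section 4 proves it.

## 2. The model and Lévy processes

Let $N_1,N_2,\dots$ be i.i.d. Poisson processes on $[0,\infty)$ whose true cumulative intensity $\Lambda^*$ is continuous, with $\Lambda^*(0)=0$. Then $N_1+\dots+N_n$ is a Poisson process with cumulative intensity $n\Lambda^*$. With probability 1 its jumps all have size one. We denote its jump times by $T_1<T_2<\cdots$.

Let $m$ be a measure on $[0,\infty)\times(0,1]$ such that $m(\{t\}\times(0,1])=0$ and $\int_0^t\int_0^1x\,m(ds,dx)<\infty$ for every $t$. A *Lévy process with Lévy measure $m$* is a process

$$A(t)=\int_0^t\!\!\int_0^1 x\,\mu(ds,dx),$$

where $\mu$ is a Poisson random measure with mean measure $m$. We use two textbook facts.

**Marking and superposition** (Kingman 1993, Sections 5.2 and 2.2). Suppose the points $T_j$ of a Poisson process with mean measure $\alpha$ receive marks $X_j$ which, given the points, are independent with densities $p_{T_j}$. Then the pairs $(T_j,X_j)$ form a Poisson random measure with mean measure $p_s(x)\,dx\,\alpha(ds)$. The sum of two independent Poisson random measures is Poisson, and the mean measures add.

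**Maximal inequality.** For real $u$, Campbell's formula (Kingman 1993, Section 3.2) gives $Ee^{uA(t)}=e^{K(t)}$, where

$$K(t)=\int_0^t\!\!\int_0^1(e^{ux}-1)\,m(ds,dx).\tag{1}$$

This integral is finite because $x\le1$. Since $A$ has independent increments, $e^{uA(t)-K(t)}$ is a positive right continuous martingale with mean 1. Doob's inequality therefore gives, for $a,\tau>0$,

$$P\big(uA(t)>K(t)+a\ \text{ for some }t\le\tau\big)\le e^{-a}.\tag{2}$$

As in Kim (2002), the prior for the cumulative intensity $\Lambda$ is a Lévy process with Lévy measure

$$\nu(ds,dx)=\frac1x\,g_s(x)\lambda_0(s)\,dx\,ds,\tag{3}$$

where each $g_s$ is a probability density on $[0,1]$ and $\lambda_0$ is bounded and positive.

The posterior $\Pi_n$ given $N_1,\dots,N_n$ was derived by Kim (1999) and is recalled in Section 2 of Kim (2002). When no event times are tied, as is the case here, it is the conditional law of

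$$\Lambda_n(t)=R_n(t)+\sum_{j:\,T_j\le t}X_j.\tag{4}$$

Here, given the data, $R_n,X_1,X_2,\dots$ are independent, $R_n$ is a Lévy process with Lévy measure $(1-x)^n\nu(ds,dx)$, and $X_j$ has density $p_{n,T_j}$, where

$$p_{n,s}(x)=\frac{(1-x)^{n-1}g_s(x)}{\int_0^1(1-v)^{n-1}g_s(v)\,dv},\qquad 0<x<1.$$

Below, $P$ and $E$ refer to the joint law of the data, generated under $\Lambda^*$, and the posterior draw $\Lambda_n$.

## 3. Main results

Write $\|f\|_\tau=\sup_{0\le t\le\tau}|f(t)|$. The posterior is *consistent* if, with probability 1,

$$\Pi_n\big(\|\Lambda-\Lambda^*\|_\tau>\varepsilon\big)\to0\qquad\text{for all }\tau,\varepsilon>0.$$

Equivalently, with probability 1 and for every $\tau$, $\Pi_n$ converges weakly to the point mass at $\Lambda^*$ on $D[0,\tau]$ with the uniform metric.

The conditions on the prior are those of Kim (2002).

**(C1)** $\displaystyle\sup_{s\ge0,\ x\in[0,1]}(1-x)g_s(x)<\infty$.

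**(C2)** There is a function $h$ with $0<\inf_{s\ge0}h(s)\le\sup_{s\ge0}h(s)<\infty$ such that $\displaystyle\lim_{x\downarrow0}\,\sup_{s\ge0}|g_s(x)-h(s)|=0$.

**Theorem 1.** *Let $\Lambda^*$ be continuous and let the prior (3) satisfy (C1) and (C2). Then the posterior is consistent. Moreover, for each $\tau>0$ and $0<\varepsilon\le1$, with $c=2\Lambda^*(\tau)+2$,*

$$E\,\Pi_n\big(\|\Lambda-\Lambda^*\|_\tau>\varepsilon\big)\le2e^{-n\varepsilon^2/c^2}\qquad\text{for all sufficiently large }n.\tag{5}$$

The first assertion is Theorem 1 of Kim (2002), and we deduce it from (5). How large $n$ must be in (5) depends on the prior, $\tau$, $\Lambda^*(\tau)$ and $\varepsilon$.

## 4. Proof of Theorem 1

The following lemma takes the place of the moment estimates of Kim (2002) and Kim and Lee (2004, Lemma 3). Its proof is the usual rescaling of a Laplace type integral.

**Lemma 1.** *Under (C1) and (C2), for each $\theta$ with $|\theta|\le1/2$,*

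$$I_n(s,\theta):=\frac n{h(s)}\int_0^1e^{n\theta x}(1-x)^{n-1}g_s(x)\,dx\ \longrightarrow\ \frac1{1-\theta}\qquad\text{uniformly in }s\ge0.$$

**Proof.** It suffices to prove convergence along an arbitrary sequence $(s_n)$. Substituting $y=nx$,

$$I_n(s_n,\theta)=\int_0^ne^{\theta y}\Big(1-\frac yn\Big)^{n-1}\frac{g_{s_n}(y/n)}{h(s_n)}\,dy.$$

By (C2), the integrand tends to $e^{-(1-\theta)y}$ for each $y>0$. By (C1) and $\inf h>0$, it is at most $Me^{y/2}(1-y/n)^{n-2}\le Me^{-y/4}$ for a constant $M$ and all $n\ge8$. Dominated convergence gives the result. ∎

**Proof of Theorem 1.** The conditional law of $R_n$ in (4) does not involve the data, so $R_n$ is independent of the collection of pairs $(T_j,X_j)$. By marking and superposition, $\Lambda_n$ is therefore, under $P$, a Lévy process with Lévy measure

$$(1-x)^n\,\nu(ds,dx)+n\,p_{n,s}(x)\,dx\,d\Lambda^*(s).\tag{6}$$

Let $\theta$ be either of the two numbers $\pm\varepsilon/c$, so that $0<|\theta|\le1/2$. For the measure (6) and $u=n\theta$, the exponent (1) is

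$$K_n(t)=\int_0^t\!\!\int_0^1\frac{e^{n\theta x}-1}{x}(1-x)^ng_s(x)\,dx\,\lambda_0(s)\,ds+n\int_0^t\Big(\frac{I_n(s,\theta)}{I_n(s,0)}-1\Big)\,d\Lambda^*(s).$$

Since $|e^v-1|\le|v|e^{|v|}$, the inner integral in the first term is at most $h(s)I_n(s,|\theta|)$ in absolute value. By Lemma 1, the first term is thus $O(1)$ uniformly in $t\le\tau$, and the integrand of the second term tends to $\theta/(1-\theta)$ uniformly in $s$. Hence, for all large $n$,

$$\frac{K_n(t)}n\le\frac\theta{1-\theta}\,\Lambda^*(t)+\theta^2\qquad\text{for all }t\le\tau.$$

Now apply (2) with $a=n\theta^2$. Outside an event of probability at most $e^{-n\theta^2}$, we have, for all $t\le\tau$,

$$\theta\big(\Lambda_n(t)-\Lambda^*(t)\big)\le\frac{K_n(t)}n+\theta^2-\theta\Lambda^*(t)\le\frac{\theta^2}{1-\theta}\,\Lambda^*(t)+2\theta^2\le c\,\theta^2=|\theta|\,\varepsilon.$$

The two signs of $\theta$ together give

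$$E\,\Pi_n\big(\|\Lambda-\Lambda^*\|_\tau>\varepsilon\big)=P\big(\|\Lambda_n-\Lambda^*\|_\tau>\varepsilon\big)\le2e^{-n\varepsilon^2/c^2},$$

which is (5).

It follows that $\sum_n\Pi_n(\|\Lambda-\Lambda^*\|_\tau>\varepsilon)$ has finite expectation, so its terms tend to 0 with probability 1. Taking $\tau=k$ and $\varepsilon=1/k$ for $k=1,2,\dots$ proves consistency. ∎

**Remark.** Formula (6) uses the Poisson model, in which all $n$ processes stay at risk at all times. With right censored survival data, the exponent $n$ in the posterior becomes the random number at risk, so this argument does not directly give the theorem of Kim and Lee (2001).
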